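# A Short Proof of the Limit Theorem for the Adaptive Capéraà-Fougères-Genest Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an independent sample from a bivariate extreme-value copula with known margins, Segers (2004) constructed an adaptive estimator of the Pickands dependence function that has minimal asymptotic variance among the endpoint-corrected Capéraà-Fougères-Genest estimators. His theorem assumes that the copula is not comonotone and that the initial estimator is uniformly consistent and respects the Pickands bounds. This note proves the theorem under the same assumptions, including the functional limit theorem and the closed-form covariance on which it rests. Both follow from one identity, for the covariance between two slopes of a single sample path. Neither empirical process theory nor conditional distributions are needed.

*Key words:* adaptive estimator; extreme-value copula; Pickands dependence function; tightness
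*JEL:* C13, C14
*MSC 2020:* 60F17, 62G20, 62G32

## 1 Introduction

The dependence between two maxima taken over a long period is commonly modelled by an *extreme-value copula*. By Pickands (1981), such a copula has the form $C(u,v)=(uv)^{A(\log v/\log uv)}$, where the *Pickands dependence function* $A$ is convex on $[0,1]$ and satisfies $t\vee(1-t)\le A(t)\le1$. When the margins are known, $A$ is the only quantity left to estimate.

Capéraà, Fougères, and Genest (1997), henceforth CFG, estimated $\log A$ by integrating an empirical distribution function. Segers (2004, 2007) recognized their estimator as a sample mean with two endpoint corrections, and he allowed the two weights to vary freely. His main result (2004, Theorem 5.2) says that, outside the comonotone case, the variance-minimizing weights can be estimated at no asymptotic cost. The estimated weights come from plugging an initial estimator into a closed formula for the limiting covariance.

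The work in that proof lies in two places. Weak convergence is obtained from the Donsker theorem for Vapnik-Červonenkis classes. The covariance formula is obtained by deriving the conditional distribution of one coordinate given the other and then evaluating a series of mixed logarithmic moments.

The closest later treatment is that of Gudendorf and Segers (2011), who work in any dimension and estimate the weights by least squares. They use the same Donsker theorem and leave the covariance as a double integral of Hoeffding type, so their argument does not produce the formula that defines the bivariate plug-in estimator. Genest and Segers (2009) treat unknown margins, for twice continuously differentiable $A$, by means of weighted empirical processes.

The aim here is to replace both laborious steps by one observation. Each summand of the estimator, viewed as a function of $t$, follows one deterministic slope up to a random point and another one afterwards. The covariance of its slopes at two points is therefore a product of two expectations (Lemma 2.1). On the diagonal, this product gives tightness through Hölder's inequality. Integrated over a triangle, it gives the covariance formula. The only limit theory needed is the multivariate central limit theorem and the basic facts on weak convergence.

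Several ingredients have earlier sources. The slope process is the integrand in the original definition of the CFG estimator, and its mean encodes a formula of Ghoudi, Khoudraji, and Rivest (1998). Deducing tightness from a moment of the derivative is the usual Sobolev embedding argument. For related second-moment criteria, see Hahn (1977) and del Barrio, Giné, and Matrán (1999). The choice of the optimal weights and the final substitution of estimated weights follow Segers (2004). The contribution of this note is the shorter route. It concerns two dimensions and known margins only.

Section 2 gives the slope identity and the covariance formula. Section 3 treats the CFG-type estimators, and Section 4 contains the main theorem. The proofs are collected in Section 5.

## 2 Bivariate extreme-value copulas

### 2.1 A Gumbel process and its slope

Let $A$ be a Pickands dependence function. After the margins have been transformed to the standard exponential distribution, an observation $(X,Y)$ satisfies

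$$
\Pr[X>x,\,Y>y]=\exp\left\{-(x+y)A\left(\frac{y}{x+y}\right)\right\} \tag{1}
$$

for $x,y\ge0$ with $x+y>0$. With $\gamma$ denoting Euler's constant, put

$$
\xi(t)=\frac{X}{1-t}\wedge\frac Yt,\qquad Z(t)=-\log\xi(t)-\gamma,\qquad \phi(t)=\log A(t) \tag{2}
$$

for $0\le t\le1$, where $\xi(0)=X$ and $\xi(1)=Y$. By (1), $\Pr[\xi(t)>z]=e^{-zA(t)}$. Thus $Z(t)-\phi(t)$ has the centered standard Gumbel distribution for every $t$, and

$$
\mathrm E[Z(t)]=\phi(t),\qquad \operatorname{Var}(Z(t))=\pi^2/6. \tag{3}
$$

Primes will denote right-hand derivatives. The constraints on $A$ imply that $A(0)=A(1)=1$, that $A\ge1/2$, and that all chords of $A$ have slope in $[-1,1]$. Hence $\phi(0)=\phi(1)=0$, and $\phi$ is Lipschitz with $|\phi'|\le2$.

Now $Z(t)+\gamma$ is the larger of $\log\{(1-t)/X\}$ and $\log(t/Y)$. These curves cross at $W=Y/(X+Y)\in(0,1)$. Each path of $Z$ is therefore Lipschitz on $[0,1]$, with

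$$
Z'(w)=\begin{cases}-1/(1-w)&\text{if } w<W,\\ 1/w&\text{if } w\ge W.\end{cases} \tag{4}
$$

**Lemma 2.1** *For $0<u\le v<1$, we have $\mathrm E[Z'(u)]=\phi'(u)$ and*

$$
\operatorname{Cov}(Z'(u),Z'(v))=\left(\frac1{1-u}+\phi'(u)\right)\left(\frac1v-\phi'(v)\right). \tag{5}
$$

*In particular,*

$$
\operatorname{Var}(Z'(w))\le\frac{9}{w(1-w)},\qquad 0<w<1. \tag{6}
$$

**Comments.** By (4), $Z'(w)=\{\mathbf 1(W\le w)-w\}/\{w(1-w)\}$, which is the CFG integrand. The identity for the mean is equivalent to the known formula for the distribution of $W$, and (5) is then a rescaling of the familiar covariance of two indicators. Here both are obtained directly from (3) and (4).

### 2.2 Covariance function

Let $\mathcal B$ be the set of Borel functions $B$ on $[0,1]$ such that $t\vee(1-t)\le B(t)\le1$ for all $t$. For $B\in\mathcal B$ and $0\le s\le t\le1$, define

$$
\begin{aligned}
\sigma_B(s,t)={}&\frac{\pi^2}6-\log(t)\log\left(\frac{1-s}{1-t}\right)+\int_s^t\frac{\log w}{1-w}\,\mathrm dw\\
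&+\log\left(\frac ts\right)\log B(s)+\log\left(\frac{1-s}{1-t}\right)\log B(t)\\
&+\frac12\left(\log\frac{B(s)}{B(t)}\right)^2-\int_s^t\frac{\log B(w)}{w(1-w)}\,\mathrm dw,
\end{aligned} \tag{7}
$$

and put $\sigma_B(t,s)=\sigma_B(s,t)$. At the endpoints, a product with a vanishing factor is read as zero. The last integral is finite because $|\log B(w)|\le2\{w\wedge(1-w)\}$. For $B=A$, this is equation (18) of Segers (2004).

**Lemma 2.2** *If $B\in\mathcal B$ is continuous, then so is $\sigma_B$. Moreover, $\operatorname{Cov}(Z(s),Z(t))=\sigma_A(s,t)$ for all $(s,t)\in[0,1]^2$.*

## 3 Capéraà-Fougères-Genest estimator and variants

### 3.1 Estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Let $Z_i$ be the corresponding processes (2), and let $\bar Z_n$ be their average. For bounded functions $a$ and $b$ on $[0,1]$, write

$$
L_{a,b}f(t)=f(t)-a(t)f(0)-b(t)f(1).
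$$

The *CFG-type estimator* with weights $a$ and $b$ is given by

$$
\log\hat A_n^{\mathrm{cfg}}(\cdot\,;a,b)=L_{a,b}\bar Z_n. \tag{8}
$$

The original CFG estimator is the case $a+b=1$.

### 3.2 Asymptotics

The arrow $\rightsquigarrow$ stands for weak convergence with respect to the supremum norm $\|\cdot\|_\infty$. For continuous processes, this is convergence in $C[0,1]$. If discontinuous weights are used, it is convergence in $\ell^\infty([0,1])$, with outer probabilities where necessary (van der Vaart and Wellner 1996, Section 1.3).

**Theorem 3.1** *For an independent sample from (1),*

$$
\zeta_n:=n^{1/2}(\bar Z_n-\phi)\rightsquigarrow\zeta
$$

*in $C[0,1]$, where $\zeta$ is a centered Gaussian process with continuous paths and covariance function $\sigma_A$.*

**Corollary 3.2** *In the setting of Theorem 3.1, let $a,b\in C[0,1]$. Let $a_n$ and $b_n$ be bounded, possibly random functions such that $\|a_n-a\|_\infty+\|b_n-b\|_\infty=o_p(1)$. Then*

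$$
n^{1/2}\left(\hat A_n^{\mathrm{cfg}}(\cdot\,;a_n,b_n)-A\right)\rightsquigarrow A\,L_{a,b}\zeta.
$$

In particular, the estimator with fixed weights $a,b\in C[0,1]$ has asymptotic variance $A^2(t)\operatorname{Var}(L_{a,b}\zeta(t))$ at the point $t$.

## 4 Minimizing the asymptotic variance

### 4.1 Minimal asymptotic variance

For $B\in\mathcal B$, put

$$
\Sigma_B=\begin{pmatrix}\sigma_B(0,0)&\sigma_B(0,1)\\ \sigma_B(1,0)&\sigma_B(1,1)\end{pmatrix},\qquad
(a_B(t),b_B(t))=(\sigma_B(t,0),\sigma_B(t,1))\,\Sigma_B^{-1}. \tag{9}
$$

If $\Sigma_B$ is singular, set $a_B=b_B=0$. By Lemma 2.2, these weights are continuous whenever $B$ is. Write $(a_0,b_0)=(a_A,b_A)$.

**Lemma 4.1** *If $A(1/2)>1/2$, then $\Sigma_A$ is non-singular and, for every $t\in[0,1]$,*

$$
\operatorname{Var}(L_{a_0,b_0}\zeta(t))=\min_{a,b\in C[0,1]}\operatorname{Var}(L_{a,b}\zeta(t)).
$$

*The minimizing values $a_0(t)$ and $b_0(t)$ are unique.*

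### 4.2 Adaptive estimator

Segers's procedure starts from an initial estimator $\hat A_n$ with values in $\mathcal B$. It substitutes $B=\hat A_n$ in (7) and (9), and uses the resulting weights $(\hat a_n,\hat b_n)$ in (8). Since $\hat A_n$ need not be convex or continuous, the substitution has to be controlled on all of $\mathcal B$. Segers (2004) asserts the required continuity without details, and the next lemma supplies them.

**Lemma 4.2** *For every $B\in\mathcal B$, we have $\|\sigma_B-\sigma_A\|_\infty\le19\,\|B-A\|_\infty^{1/2}$.*

**Theorem 4.3** (Segers 2004, Theorem 5.2) *Let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample from (1), with $A(1/2)>1/2$. Suppose that the initial estimator $\hat A_n$ takes its values in $\mathcal B$ and that $\|\hat A_n-A\|_\infty=o_p(1)$. Then*

$$
n^{1/2}\left(\hat A_n^{\mathrm{cfg}}(\cdot\,;\hat a_n,\hat b_n)-A\right)\rightsquigarrow A\,L_{a_0,b_0}\zeta,
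$$

*where $\zeta$ is as in Theorem 3.1 and $(a_0,b_0)$ minimizes $\operatorname{Var}(L_{a,b}\zeta(t))$ over $a,b\in C[0,1]$, simultaneously for all $t$. If $\hat A_n$ has continuous paths, the convergence takes place in $C[0,1]$.*

**Comment.** An admissible initial estimator always exists. Any CFG-type estimator with fixed continuous weights is uniformly consistent by Corollary 3.2, and truncating it at $t\vee(1-t)$ and $1$ does not increase its error.

## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1**

On a compact subinterval of $(0,1)$, the slope (4) is bounded by a non-random constant. By dominated convergence, the identity $\mathrm E[Z(t)]=\phi(t)$ may therefore be differentiated from the right, giving $\mathrm E[Z'(u)]=\phi'(u)$.

Put $P=1/(1-u)+Z'(u)$ and $Q=1/v-Z'(v)$. By (4), $P=0$ if $W>u$, and $Q=0$ if $W\le v$. Since $u\le v$, at least one of these events occurs, so $PQ=0$. Hence

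$$
\operatorname{Cov}(Z'(u),Z'(v))=-\operatorname{Cov}(P,Q)=\mathrm E[P]\,\mathrm E[Q],
$$

which is (5). For $u=v=w$, the two factors are at most $3/(1-w)$ and $3/w$ in absolute value, because $|\phi'|\le2$. This gives (6). □

**Proof of Lemma 2.2**

Let $0<s\le t<1$. By (3), Fubini's theorem and (5),

$$
\begin{aligned}
\frac{\pi^2}6-\operatorname{Cov}(Z(s),Z(t))
&=\frac12\operatorname{Var}\left(\int_s^tZ'(w)\,\mathrm dw\right)\\
&=\int_s^t\int_s^v\left(\frac1{1-u}+\phi'(u)\right)\left(\frac1v-\phi'(v)\right)\mathrm du\,\mathrm dv\\
&=\int_s^t\left[\log\left(\frac{1-s}{1-v}\right)+\{\phi(v)-\phi(s)\}\right]\left(\frac1v-\phi'(v)\right)\mathrm dv.
\end{aligned}
$$

After an integration by parts, the first summand in the square brackets contributes

$$
\log\left(\frac{1-s}{1-t}\right)\{\log t-\phi(t)\}-\int_s^t\frac{\log v-\phi(v)}{1-v}\,\mathrm dv.
$$

The second summand contributes

$$
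\int_s^t\frac{\phi(v)}v\,\mathrm dv-\phi(s)\log\left(\frac ts\right)-\frac12\{\phi(t)-\phi(s)\}^2.
$$

The sum of these two expressions is $\pi^2/6-\sigma_A(s,t)$.

The identity extends to the boundary because both sides are continuous. Indeed, $Z-\phi$ has continuous paths and constant second moment, so it is continuous in $L^2$. For continuous $B\in\mathcal B$, the integrands in (7) are integrable on $(0,1)$, and the three products of logarithms are bounded in absolute value by

$$
|\log(t)\log(1-t)|,\qquad 2s|\log s|,\qquad 2(1-t)|\log(1-t)|,
$$

respectively. Each bound tends to zero at the boundary points where the corresponding product is indeterminate. Hence $\sigma_B$ is continuous. □

### 5.2 Proofs for Section 3

**Proof of Theorem 3.1**

By Prohorov's theorem, a tight sequence in $C[0,1]$ whose finite-dimensional distributions converge has a weak limit in $C[0,1]$ with the limiting finite-dimensional distributions (Billingsley 1999, Sections 5 and 7). Here those distributions are centered normal with covariance $\sigma_A$, by the multivariate central limit theorem and Lemma 2.2. Only tightness remains.

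The paths of $\zeta_n$ are Lipschitz. With $R_n=\int_0^1|\zeta_n'(w)|^{3/2}\,\mathrm dw$, Hölder's inequality gives

$$
|\zeta_n(t)-\zeta_n(s)|\le R_n^{2/3}\,|t-s|^{1/3}.
$$

By Lemma 2.1, $\zeta_n'(w)$ is a normalized sum of independent centered variables, with $\mathrm E[\zeta_n'(w)^2]=\operatorname{Var}(Z'(w))$. Jensen's inequality and (6) yield

$$
\mathrm E[R_n]\le\int_0^1\left(\frac9{w(1-w)}\right)^{3/4}\mathrm dw=:c<\infty.
$$

Let $K_M$ be the set of functions $f$ such that $|f(0)|\le M$ and $|f(t)-f(s)|\le M|t-s|^{1/3}$ for all $s$ and $t$. This set is compact in $C[0,1]$ by the Arzelà-Ascoli theorem. By Markov's inequality, for every $n$,

$$
\Pr[\zeta_n\notin K_M]\le\frac{\pi^2}{6M^2}+\frac{c}{M^{3/2}}.
$$

The right-hand side tends to zero as $M\to\infty$. □

**Proof of Corollary 3.2**

Since $\phi(0)=\phi(1)=0$ and $\|\zeta_n\|_\infty=O_p(1)$,

$$
\Delta_n:=n^{1/2}\left(\log\hat A_n^{\mathrm{cfg}}(\cdot\,;a_n,b_n)-\phi\right)=L_{a_n,b_n}\zeta_n=L_{a,b}\zeta_n+o_p(1)
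$$

uniformly on $[0,1]$. In particular, $\|\Delta_n\|_\infty=O_p(1)$. As $|e^x-1-x|\le x^2$ for $|x|\le1$, it follows that

$$
n^{1/2}\left(\hat A_n^{\mathrm{cfg}}(\cdot\,;a_n,b_n)-A\right)=A\,n^{1/2}\left(e^{n^{-1/2}\Delta_n}-1\right)=A\,L_{a,b}\zeta_n+o_p(1),
$$

again uniformly. The map $f\mapsto A\,L_{a,b}f$ is continuous on $C[0,1]$, so Theorem 3.1 and Slutsky's lemma give the result. □

### 5.3 Proofs for Section 4

**Proof of Lemma 4.1**

The diagonal entries of $\Sigma_A$ equal $\pi^2/6$. Since $\int_0^1\log(w)/(1-w)\,\mathrm dw=-\pi^2/6$, equation (7) gives

$$
\sigma_A(0,1)=-\int_0^1\frac{\log A(w)}{w(1-w)}\,\mathrm dw\ge0.
$$

So $\Sigma_A$ can be singular only if $\sigma_A(0,1)=\pi^2/6$. In that case $Z(1)-Z(0)=\log(X/Y)$ has zero mean and zero variance. Then $X=Y$ almost surely, so that $\xi(1/2)=2X$ and $A(1/2)=1/2$, which is excluded.

By (9), $L_{a_0,b_0}\zeta(t)$ is uncorrelated with $\zeta(0)$ and $\zeta(1)$. With $h=(a(t)-a_0(t),\,b(t)-b_0(t))$, we get

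$$
\operatorname{Var}(L_{a,b}\zeta(t))=\operatorname{Var}(L_{a_0,b_0}\zeta(t))+h\,\Sigma_A\,h^\top.
$$

The last term is positive unless $h=0$. □

**Proof of Lemma 4.2**

Put $\varepsilon=\|B-A\|_\infty$ and $\delta=\log B-\log A$. The difference $|B(w)-A(w)|$ is at most $\varepsilon$ and at most $w\wedge(1-w)\le2w(1-w)$. It is thus at most the geometric mean of $\varepsilon$ and $2w(1-w)$. Since $A,B\ge1/2$,

$$
|\delta(w)|\le2|B(w)-A(w)|\le3\sqrt{\varepsilon\,w(1-w)}.
$$

Four terms of (7) involve $B$. When $B$ is replaced by $A$:

- each of the two products changes by at most $3\sqrt\varepsilon$, because $\sqrt x\,|\log x|\le1$ on $(0,1]$;
- the squared term changes by at most $|\delta(s)|+|\delta(t)|\le3\sqrt\varepsilon$, because $x^2/2$ is $1$-Lipschitz on $[-\log2,\log2]$;
- the integral changes by at most $3\sqrt\varepsilon\int_0^1\{w(1-w)\}^{-1/2}\,\mathrm dw=3\pi\sqrt\varepsilon$.

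The total is $(9+3\pi)\sqrt\varepsilon\le19\sqrt\varepsilon$. □

**Proof of Theorem 4.3**

By Lemma 4.2, $\|\sigma_{\hat A_n}-\sigma_A\|_\infty=o_p(1)$. By Lemma 4.1, $\Sigma_A$ is non-singular. Hence $\Sigma_{\hat A_n}$ is non-singular with probability tending to one, and its inverse converges in probability to $\Sigma_A^{-1}$. Since $\sigma_A$ is bounded, (9) gives

$$
\|\hat a_n-a_0\|_\infty+\|\hat b_n-b_0\|_\infty=o_p(1).
$$

The convergence now follows from Corollary 3.2, and the minimality from Lemma 4.1. If $\hat A_n$ is continuous, then so are $\hat a_n$, $\hat b_n$ and the adaptive estimator, and the convergence holds in $C[0,1]$. □
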